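# Learning PDFA with Guarded Asynchronous Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the theorem of Balle, Castro and Gavaldà on PAC learning PDFA with exponentially distributed transition times. States may now differ only in their timing, and the next state may depend on a duration through unknown real thresholds. Up to logarithmic factors, the sample bound is linear in the number of states, the alphabet size and $1/\epsilon$, and doubly logarithmic in the ratio of the rates. None of these four dependencies can be improved.

## 1 Motivation

Distributions generated by probabilistic deterministic finite automata (PDFA) are at least as hard to learn as noisy parities [14]. They become learnable in polynomial time when their states are $\mu$-distinguishable. For the Kullback–Leibler (KL) divergence, Ron et al. [19] proved this in the acyclic case. Clark and Thollard [9] proved it in general, given a bound $L$ on the expected length of the strings generated from any state. Their state-merging method has since been refined [8], and adapted to variation distance [18], to data streams [13,5,6] and to other tests [4,10].

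Balle, Castro and Gavaldà [3] attached an exponentially distributed duration to every transition. Their main theorem learns these *asynchronous PDFA* (AsPDFA), with $n$ states and ratio $\rho$ between the extreme rates, from

$$\tilde O\left(\frac{n^5L^9|\Sigma|^3}{\epsilon^6\mu^2}\cdot\ln\frac1\delta\cdot\ln^3\rho\right)\tag{1}$$

examples. It requires the symbols alone to distinguish the states. The authors ask whether durations can help with this, and which other families of durations are learnable. Timing is used to compare states in [20,15], with guarantees in the limit, and Balle's thesis [2] extends state merging to transitions with general payloads. In the PAC results known to us, however, the symbols determine the sequence of states. Verwer et al. [21] introduced probabilistic real-time automata, whose next state also depends on the interval, or *guard*, containing the duration. They gave an identification algorithm, but we know of no finite-sample guarantee for such automata.

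Here we allow guards with $g$ unknown real breakpoints in total, and we weaken distinguishability to a timed notion. We give a polynomial-time learner that is told only $\Sigma$ and $\delta$ and needs

$$\tilde O\left(\frac{n|\Sigma|L\,(1+gL)^5}{\epsilon\mu^2}\cdot\ln\frac1\delta\cdot\ln\ln\rho\right)\tag{2}$$

examples. Nothing is assumed about the width or probability of a guard. AsPDFA are the case $g=0$. We also prove lower bounds and characterize the families of durations for which learning is possible.

Guards model time-outs, such as a web session that expires when its user waits too long. They also defeat the usual analysis of state merging, which keeps the graph under construction exactly correct. Breakpoints can only be approximated, and a narrow guard can go unnoticed. Misrouted strings then pollute later tests, whose errors could misroute further strings. Our main technical contribution is a way to stop this propagation while keeping the factor $\mu^{-2}$.

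## 2 Results

Notation follows [3]. Let $\xi$ be the terminal symbol, $\Sigma'=\Sigma\cup\{\xi\}$ and $k=|\Sigma'|$. We assume $\epsilon,\delta\le1/2$ and $\mu\le1$, and write $\tilde O(x)$ for $O(x\ln^c(2+x))$ with an absolute constant $c$. Operations on reals, including $\exp$ and $\ln$, have unit cost. For exponential laws, $\mathsf{KL}(\lambda\|\hat\lambda)=u-1-\ln u$ with $u=\hat\lambda/\lambda$.

A *guarded PDFA* is a tuple $A=\langle Q,\Sigma,\tau,\gamma,\xi,q_0,f\rangle$, where each $f_{q,\sigma}$ is a density on $(0,\infty)$. In state $q$ it emits a *step* $(\sigma,t)$ with density $p_q(\sigma,t)=\gamma(q,\sigma)f_{q,\sigma}(t)$. It halts if $\sigma=\xi$, and otherwise moves to $\tau(q,\sigma,t)$. Finitely many *breakpoints* cut $(0,\infty)$ into left-open, right-closed *guards*, on each of which $\tau(q,\sigma,\cdot)$ is constant. An *edge* is a state, a symbol of $\Sigma$ and one of their guards. Throughout, $n$ bounds the number of states and $g$ the total number of breakpoints, so there are at most $nk+g$ edges.

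Let $D_q$ be the law of the string generated from $q$. The integer $L$ bounds its expected number of steps, for every $q$. The *run* of a string is the sequence of states that emit its steps. A *guarded AsPDFA* is a guarded PDFA with exponential densities. Its rates lie in $[\lambda_{\min},\lambda_{\max}]$, and we put $\rho=\max(16,\lambda_{\max}/\lambda_{\min})$.

For a nonempty word $w$ over $\Sigma'$ and $t\ge0$, the *test* $E_{w,t}$ is the set of strings whose first $|w|$ symbols spell $w$ and whose $|w|$-th duration exceeds $t$. Define

$$d(D,D')=\sup_{w,t}|D(E_{w,t})-D'(E_{w,t})| .$$

We call $A$ *$\mu$-separated* if $d(D_q,D_{q'})\ge\mu$ for all $q\neq q'$. Taking $t=0$ and $w$ ending in $\xi$ shows that every $\mu$-distinguishable AsPDFA is $\mu$-separated. The converse fails. Consider two alternating states that both emit $a$ or $\xi$ with probability $1/2$, one at rate 1 and the other at rate 2. They have distinguishability zero but are $1/8$-separated.

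Let $\hat A$ be another guarded PDFA, with step densities $\hat p_v$. If $(q_j)$ and $(v_j)$ are the two runs of a string $x$ drawn from $A$, then

$$\mathsf{KL}(A\|\hat A)=\mathbb E\sum_{j=1}^{|x|}\mathsf{KL}(p_{q_j}\|\hat p_{v_j}).\tag{3}$$

To see this, write the log-likelihood ratio as a sum over steps and condition each term on the earlier steps. The negative parts have total expectation at most $L$, so sum and expectation can be exchanged. Without guards, (3) is the formula of [7,3].

The first part of the learner, `Router`, builds a graph from $m$ examples, given $\mu,L,g,\delta$. With $C_0$ a large absolute constant, it sets

$$\ell=\ln\frac m\delta,\qquad \nu=\frac{\mu}{16},\qquad T=2L\lceil\log_2m\rceil,\qquad H=\lceil7\ln m\rceil,\qquad G=gH,$$

$$b=\begin{cases}1&\text{if }g=0,\\ 40G+\lceil\sqrt T\rceil&\text{if }g\ge1,\end{cases}\qquad s=\left\lceil\frac{C_0b^2\ell}{\mu^2}\right\rceil,\qquad \omega=\frac{\nu s}{8}.$$

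For $g\ge1$, let $r$ be the least integer with $b^{2r}\ge s$.

Each *node* of the graph has a *representative*, which is an empirical distribution of strings. The first $s$ examples form the representative of the initial node $v_0$. For each node $v$ and $\sigma\in\Sigma$ there is a binary tree of intervals, called *blocks*, initially just the root $(0,\infty)$. Leaves are *live* and have a buffer, initially empty. Inner blocks are *closed* and have a *witness*, again an empirical distribution.

The *label* of a block is the oldest node whose representative is within distance $4\nu$ of the witness of its parent, if there is such a node. Roots have no label. The *route* of a string starts at $v_0$. At node $v$, a step $(\sigma,t)$ with $\sigma\ne\xi$ *uses* the live block of $(v,\sigma)$ containing $t$. The route moves to the label of that block, or ends if there is none.

Each remaining example is processed in one round with three stages.

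1. *Collect.* Follow the route for at most $T$ steps. The first step to use a block offers it an *entry*. This consists of the duration, the whole suffix after the step, and the *trace*, which is the set of blocks used by earlier steps. Blocks of depth $H$ ignore offers. If $g\ge1$, an entry is *refused* when adding it would put some set of $j$ blocks, $1\le j\le r$, inside more than $\lceil sb^{-2j}\rceil$ traces of the buffer. All other entries are added.
2. *Close.* Cut each live block with $s$ entries into two children at its median duration. Compute its witness by the cleaning procedure below.
3. *Discover.* While some witness is farther than $6\nu$ from all representatives, and within $2\nu$ of at least $G+1$ witnesses including itself, make it the representative of a new node.

For $g=0$, cleaning returns the empirical distribution of the suffixes. Otherwise it starts with a set of blocks $B=\emptyset$. Let $X$ consist of the entries whose traces avoid $B$, and let $W$ be the empirical distribution of their suffixes. Applying tests to suffixes, put

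$$\Delta_E(S)=\sum_{x\in X:\ S\subseteq\operatorname{trace}(x)}\big(1_E(x)-W(E)\big),\qquad V=\max_{E,\ 1\le|S|<r}b^{|S|}\,|\Delta_E(S)| .$$

If $V\le10\omega$, or if $B$ has already been enlarged $2G$ times, return $W$. Otherwise add the members of a maximizing $S$ to $B$ and repeat.

The idea is that all routing errors pass through a few unknown blocks, and the refusal rule keeps any small set of blocks from dominating a buffer. A correctly routed suffix is independent of its trace, so the strongest observed dependence exposes one of those blocks. The rule resembles the spreadness condition of [1], and the removal loop is in the spirit of filtering in robust statistics [12]. The resulting guarantee holds for arbitrary densities. All proofs are in the appendix.

**Theorem 1.** *Let $A$ be a $\mu$-separated guarded PDFA, and let `Router` receive at least*

$$L+\tilde O\left(\frac{n|\Sigma|(1+g^5L^4)}{\epsilon\mu^2}\cdot\ln\frac1\delta\right)$$

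*examples. With probability at least $1-\delta$ there is an injection $\phi$ from nodes to states with the following property: for a fresh string, with probability at least $1-\epsilon$, $\phi$ maps its route onto its whole run, step by step.*

The full algorithm, `GuardLearner`, divides its sample into three parts of size $m$. It runs `Router` on the first part. With $t_*$ the first duration of the first example, it defines the reference density

$$h(t)=\frac1{\pi t\,(1+\ln^2(t/t_*))}.$$

For each string of the second part, and each node that its route visits in the first $T$ steps, it *records* the step emitted at the first visit. At each node, $\hat\gamma(v,\cdot)$ is the add-one estimate from these records. If $(v,\sigma)$ has at least $C_0\ell$ records, with median duration $\hat t$, then

$$\hat f_{v,\sigma}=(1-1/m)\operatorname{Exp}(\ln2/\hat t)+h/m .\tag{4}$$

Otherwise $\hat f_{v,\sigma}=h$. Live blocks lead to their labels. As in [9], those without a label lead to an absorbing ground state, which emits uniform symbols with duration density $h$.

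This construction is repeated with $1/\mu$, $L$ and $g$ ranging over the powers of two up to $2m$, and also with $g=0$. Guesses with $2s>m$ are skipped. The output is the candidate with the largest likelihood on the third part.

**Theorem 2.** *Let $A$ be a $\mu$-separated guarded AsPDFA.*

*(a) Given only $\Sigma$, $\delta$ and a sample of size at least (2), `GuardLearner` returns with probability at least $1-\delta$ a guarded PDFA $\hat A$ with $\mathsf{KL}(A\|\hat A)<\epsilon$.*

*(b) If $g=0$, a variant that is told $\mu$, $L$ and $\lambda_{\min}$ meets the same guarantee with an AsPDFA of at most $n+1$ states, from*

$$\tilde O\left(\frac{n|\Sigma|L}{\epsilon\mu^2}\cdot\ln\frac1\delta\cdot\ln\rho\right)$$

*examples.*

*Both algorithms run in time polynomial in $|\Sigma|$ and the total length of the sample.*

Call a class of automata *learnable* if some learner, given $n,\Sigma,g,L,\mu,\epsilon,\delta$, meets the KL–PAC guarantee with a sample size depending only on these parameters.

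**Theorem 3.** *Separated guarded PDFA with densities from a family $\mathcal F$ are learnable if and only if (i) $\mathcal F$ is KL–PAC learnable and (ii) some density $h$ satisfies $\sup_{f\in\mathcal F}\mathsf{KL}(f\|h)<\infty$. The reduction to learning $\mathcal F$ has polynomial overhead in samples and time.*

The last theorem shows that the cost of an unknown time scale depends on the form of the hypothesis. It places no limit on running time or hypothesis size.

**Theorem 4.** *Let $\delta=1/3$, $|\Sigma|\ge3$, $n\ge64$, $8\log_2n\le L\le n$ and $\epsilon\le1/n$. Let $\rho$ exceed a suitable absolute constant.*

*(a) Learning $\frac12$-distinguishable AsPDFA by AsPDFA requires $\Omega(n|\Sigma|L\ln\rho/\epsilon)$ examples.*

*(b) Learning them by arbitrary distributions requires $\Omega(n|\Sigma|\ln\ln\rho/\epsilon)$ examples.*

*(c) Learning $\frac12$-separated guarded AsPDFA by guarded AsPDFA requires $\Omega(\rho/\epsilon)$ examples, even for targets with three states and two breakpoints.*

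## 3 Discussion

In the setting of [3], Theorem 2(b) lowers the exponents of $n,L,|\Sigma|,1/\epsilon,\ln\rho$ in (1) from $5,9,3,6,3$ to one, under a weaker assumption on the target. For constant $\mu$ and $\delta$, Theorem 4(a) matches this product up to logarithmic factors, in the range stated there. This variant takes $\mu$ and $L$ as inputs, where the algorithm of [3] takes $n$ and $\lambda_{\max}$.

Theorem 2(a) needs none of these inputs. Even with guards, no exponent in (2) exceeds its counterpart in (1). Its hypotheses use densities that are not exponential, and Theorem 4 shows that this is necessary. Exponential hypotheses cost $\ln\rho$ without guards and at least $\rho$ with them.

We have no matching lower bound for the factor $(1+gL)^5$, and our lower bounds do not address $\mu$. With guards, two states can also have different laws and yet be at distance zero for our tests. Such targets are not covered as stated. The proofs use only that the tests cut out few subsets of a sample and that these can be listed. One may therefore add other tests, such as thresholds on the total duration of the first $j$ steps.

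## Appendix: Proofs

In A.1–A.4 we assume $m\ge\max(2s,nk,g,L,C_0)$, as the sample bounds allow. Markov's inequality, applied every $2L$ steps, gives $\Pr(|x|>iT)\le m^{-i}$. For $g\ge1$ the parameters satisfy

$$2\le r\le G,\qquad 2G/b\le1/20,\qquad b^r\le b\sqrt s\le\omega,\qquad (T+1)^r\le b^{2r}\le sb^2 .\tag{5}$$

By the refusal rule, a set of $j<r$ blocks lies in at most $2sb^{-2j}$ traces of a buffer, and a set of $r$ blocks lies in at most one.

On a list of strings of total length $u$, the tests cut out at most $u+1$ subsets. Indeed, a nonempty subset is determined by $|w|$ and by its member with the least $|w|$-th duration. These subsets are easily listed. Only sets of blocks contained in a trace matter to the algorithm, and by (5) a buffer has at most $s^2b^2$ such sets of size at most $r$. At most $mT$ blocks are closed. Hence the running time is polynomial for every guess of the parameters.

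Besides the Chernoff and Bernstein bounds we use two inequalities for $c$ independent draws. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [16] says that the empirical distribution function has uniform error above $u$ with probability at most $2e^{-2cu^2}$. The Vapnik–Chervonenkis inequality [11, Theorem 12.5 and its proof] bounds the probability of uniform error above $u$ over a family of sets by $8e^{-cu^2/32}$ times the expected number of subsets cut out of the sample. For an empirical distribution $\hat D$ drawn from $D_q$ it gives

$$\Pr\big(d(\hat D,D_q)>u\big)\le8(cL+1)e^{-cu^2/32}.\tag{6}$$

### A.1 Correctness of the Graph

Suppose nodes are mapped to states by $\phi$. The *mass* of a block of $(v,\sigma)$ is its probability under $f_{\phi(v),\sigma}$, and likewise for guards. The block is *pure* if it lies within one guard of $(\phi(v),\sigma)$. Its *successor* is then the state to which that guard leads. A block is *risky* if its parent is impure. An entry is *clean* if its trace contains no risky block. States in the image of $\phi$ are *discovered*.

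The graph is *sound* if there is an injection $\phi$ with $\phi(v_0)=q_0$ such that:

- (S1) the representative of each node $v$ is within $3\nu$ of $D_{\phi(v)}$;
- (S2) the witness of each closed pure block with successor $q'$ is within $\nu$ of $D_{q'}$;
- (S3) each child has between $1/4$ and $3/4$ of the mass of its parent.

By separation, (S1) determines $\phi$.

**Lemma 1.** *Between rounds, a sound graph has the following properties.*

*(a) At most $G$ impure blocks have depth below $H$. Hence at most $2G$ blocks are risky.*

*(b) A child of a pure block with successor $q'$ has label $\phi^{-1}(q')$ if $q'$ is discovered, and no label otherwise.*

*(c) An undiscovered state is the successor of at most $G$ closed pure blocks.*

*Proof.* Each breakpoint is interior to at most one block of each depth, which gives (a). The witness of a pure block with successor $q'$ is within $4\nu$ of a representative of $q'$. It is at least $\mu-4\nu=12\nu$ from every other representative. This gives (b). Such witnesses are within $2\nu$ of one another, so if (c) failed, the discovery stage would not have stopped. ∎

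For the analysis, stop the algorithm as soon as the graph is unsound. Name a block by $\phi(v)$, $\sigma$ and its position in the tree. There are at most $nk2^{H+1}\le m^7$ names. For a name $J$ and sets of names $S,B$, let $Y(J,S,B)$ be the list of clean entries added to $J$ whose traces contain $S$ and avoid $B$. We consider $|S|<r$ and $|B|\le2Gr$, or only $S=B=\emptyset$ when $g=0$.

**Lemma 2.** *With probability at least $1-\delta/8$, the first representative is within $\nu$ of $D_{q_0}$ and the following hold at all times.*

*(a) If $J$ is pure with successor $q'$, then every $Y=Y(J,S,B)$ and every test $E$ satisfy*

$$\Big|\sum_{x\in Y}\big(1_E(x)-D_{q'}(E)\big)\Big|\le\omega\sqrt{|Y|/s}.$$

*(b) If a block $J$ of $(v,\sigma)$ has at least $s/2$ clean entries, the empirical distribution function of their durations is uniformly within $1/8$ of that of $f_{\phi(v),\sigma}$ conditioned on $J$.*

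*Proof.* Fix $J,S,B$ and condition on the history up to the creation of $J$, which fixes its interval. Whether step $j$ of a later string contributes to $Y$ is determined by the previous strings, the first $j-1$ steps, and the event that step $j$ has symbol $\sigma$ and duration in $J$. If it contributes, its trace has no risky block. By Lemma 1(b), the step is then emitted from $\phi(v)$.

Given this information, the duration has law $f_{\phi(v),\sigma}$ conditioned on $J$. If $J$ is pure, the suffix has law $D_{q'}$. A string contributes at most once to $J$. Thus the successive contributions form an i.i.d. sequence, once we pad it with independent draws after the last one.

Apply (6) to the first $c\le s$ terms with $u=\omega/\sqrt{cs}$. The exponent is $\omega^2/(32s)\ge2^{-19}C_0b^2\ell$. By (5), the number of choices of $(J,S,B,c)$ is $\exp(O(b^2\ln m))$. A union bound proves (a) for large $C_0$. Part (b) follows in the same way from DKW, and the first representative is covered by (6). ∎

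**Lemma 3.** *On the event of Lemma 2, cleaning a pure block with successor $q'$ returns $W$ with $d(W,D_{q'})\le\nu$.*

*Proof.* For $g=0$ this follows from Lemma 2(a). Let $g\ge1$, and let $\mathcal R$ be the set of risky blocks at the start of the round. Consider any iteration, so that $|B|\le2Gr$. Write $Y_S=Y(J,S,B)$ and $\beta_E=D_{q'}(E)-W(E)$. Each block lies in at most $2s/b^2$ traces, so

$$|Y_\emptyset|\ge s-(2Gr+2G)\,2s/b^2\ge s/2 .$$

Let $S$ be disjoint from $\mathcal R$, with $|S|=j<r$. For integers $z\ge0$, the Bonferroni inequalities give

$$\Big|1[z=0]-\sum_{i=0}^{r-j-1}(-1)^i\binom zi\Big|\le\binom z{r-j}.$$

Take $z=|\operatorname{trace}(x)\cap\mathcal R|$, multiply by $1_E(x)-W(E)\in[-1,1]$, and sum over the $x\in X$ whose traces contain $S$. The term $i=0$ gives $\Delta_E(S)$. A term $i\ge1$ gives, up to sign, the sum of $\Delta_E(S\cup S')$ over the $i$-subsets $S'$ of $\mathcal R$. The error term is at most $(2G)^{r-j}$, since a set of $r$ blocks lies in at most one trace. By (5),

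$$\Big|\sum_{x\in Y_S}\big(1_E(x)-W(E)\big)-\Delta_E(S)\Big|\le\sum_{i\ge1}(2G)^iVb^{-j-i}+(2G)^{r-j}\le b^{-j}\Big(\frac V{19}+\omega\Big).$$

By Lemma 2(a) and $|Y_S|\le2sb^{-2j}$, the sum over $Y_S$ is within $2\omega b^{-j}$ of $|Y_S|\beta_E$. Therefore

$$\big|\Delta_E(S)-|Y_S|\beta_E\big|\le b^{-j}(V/19+3\omega).\tag{7}$$

Since $\Delta_E(\emptyset)=0$, the case $S=\emptyset$ yields

$$s|\beta_E|\le2(V/19+3\omega)\qquad\text{for every }E.\tag{8}$$

Suppose a maximizing set $S$ contains no risky block. As $b^j|Y_S|\le2s/b$, inequalities (7) and (8) give $V\le(1+4/b)(V/19+3\omega)$, whence $V<10\omega$.

So whenever $V>10\omega$, the maximizing set contains a risky block. This block is not yet in $B$, because $\Delta_E(S)=0$ if $S$ meets $B$. That can happen at most $2G$ times, so the procedure stops with $V\le10\omega$. Now (8) gives $|\beta_E|\le8\omega/s=\nu$. ∎

**Lemma 4.** *On the event of Lemma 2, the graph is sound after every round.*

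*Proof.* It is sound initially. Consider a round that starts with a sound graph. Lemma 3 gives (S2). In a block being closed, at most a fraction $4G/b^2\le1/400$ of the entries are not clean, and the durations are almost surely distinct. By Lemma 2(b), the left child receives a fraction of the mass within $1/8+1/400+1/s<1/4$ of one half. This gives (S3).

By Lemma 1(a), at most $G$ witnesses come from impure blocks. A new representative is therefore within $2\nu$ of the witness of a pure block, and so within $3\nu$ of some $D_{q'}$. The state $q'$ is undiscovered, since otherwise two representatives would be within $6\nu$. Thus $\phi$ extends injectively and (S1) holds. ∎

### A.2 Proof of Theorem 1

Put $K=1$ if $g=0$, and $K=6T^2b^2$ otherwise. A live block is *settled* if its parent is pure, it has a label, and its mass is at most $1/K$ times that of its guard. An edge is *mature* if settled blocks cover at least half the mass of its guard. A step is *safe* if it is terminal, or if its edge in the run is mature and its duration lies in a settled block of that edge.

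A string is safe if all its steps are. By Lemma 1(b), its route then follows its run. A settled block stays settled until it is replaced by two settled children. Hence the probability $\eta'$ that a fresh string is unsafe never increases.

We first count the blocks that are ever live and unsettled between rounds. There are at most $nk$ roots and $2G$ risky blocks. By Lemma 1(b,c), at most $2nG$ children of pure blocks ever lack a label. In a guard of mass $w$, consider the blocks of mass above $w/K$ together with their children. They form a forest of full binary trees whose leaves are disjoint and, by (S3), have mass above $w/(4K)$. This forest has at most $8K$ blocks. The total is at most

$$U=nk+2G+2nG+8K(nk+g).$$

Call a round *productive* if it adds an entry to an unsettled block. There are at most $sU$ productive rounds.

**Lemma 5.** *A round that starts with a sound graph is productive with conditional probability at least $(\eta'-1/m)/4-U/m$.*

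*Proof.* With probability at least $\eta'-1/m$, the string has a first unsafe step at some position $j\le T$. Condition on $j$ and on the edges $e_1,\dots,e_j$ of the run. The durations $t_1,\dots,t_j$ are then independent, since the condition restricts each one separately. For $i<j$, the duration $t_i$ is restricted to the settled part of the mature edge $e_i$. So step $i$ uses any given block with probability at most $2/K$.

The route is correct up to step $j$. The block $J$ used by that step is unsettled with probability at least $1/2$: surely if $e_j$ is mature, and by definition otherwise. In that case $J$ was not used earlier, so it is offered an entry.

For $g=0$ nothing is refused. For $g\ge1$, condition also on $J$. At most $s\binom Ti/(sb^{-2i})\le(Tb^2)^i$ sets of $i$ blocks have reached their cap in its buffer. By independence, the new trace contains a given such set with probability at most $(2T/K)^i$. The probability of refusal is thus at most

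$$\sum_{i\ge1}(2T^2b^2/K)^i=1/2 .$$

It remains to discount offers to unsettled blocks of depth $H$. Each has mass at most $(3/4)^H\le m^{-2}$, so the run meets it with probability at most $L/m^2\le1/m$. There are at most $U$ of them. ∎

Put

$$\eta=64sU/m ,\tag{9}$$

and assume $\eta<1$, as otherwise $\eta'\le\eta$ trivially. Call a round a success if it is productive, or starts with $\eta'\le\eta$, or comes after the graph became unsound. By Lemma 5, each round succeeds with conditional probability at least $\eta/8$. There are at least $m/2$ rounds, so the number of successes dominates a binomial variable of mean at least $4sU$. It exceeds $sU$ except with probability $e^{-sU/2}\le\delta/8$.

If the graph stays sound and ends with $\eta'>\eta$, every success is productive, so there are at most $sU$ successes. Hence, with probability at least $1-\delta/4$, **the final graph is sound and a fresh string is unsafe with probability at most $\eta$.**

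For $g=0$ we have $sU=O(nk\ell/\mu^2)$. For $g\ge1$ we have $sU=O((nk+g)T^2b^4\ell/\mu^2)$. In both cases

$$\eta\le\frac{nk(1+g^5L^4)\ln(1/\delta)}{\mu^2m}\,(\ln m)^{O(1)},\tag{10}$$

which proves Theorem 1. ∎

### A.3 Proof of Theorem 2

For (a), consider first a guess that gives valid bounds within a factor two of $\mu,L,g$. Fix a graph with the property just proved. For (b), use the given parameters, take $h=\operatorname{Exp}(\lambda_{\min})$, replace (4) by $\operatorname{Exp}(\ln2/\hat t)$, and omit the final selection.

*The reference density.* In (a), for $f=\operatorname{Exp}(\lambda)$ and uniformly in $t$,

$$f(t)/h(t)\le\pi\lambda te^{-\lambda t}\big(1+2\ln^2(\lambda t)+2\ln^2(\lambda t_*)\big)=O\big(1+\ln^2(\lambda t_*)\big).$$

With probability at least $1-\delta/4$, every rate of $A$ satisfies $|\ln(\lambda t_*)|\le\ln\rho+\ln(8/\delta)$. Since $\ln(1/\delta)\le m$, we then have $f_{q,\sigma}\le e^\kappa h$ with $\kappa=O(\ln\ln\rho+\ln m)$. In (b) the same holds with $\kappa=\ln\rho$.

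Put $\Gamma=\kappa+\ln(2m^2)$. Every candidate in (a), whatever its guess, has $\hat\gamma\ge1/(2m)$ and $\hat f\ge h/m$. Therefore

$$p_q\le e^\Gamma\hat p_v\qquad\text{for all }q,v.\tag{11}$$

*Estimates at one node.* Call step $j$ *regular* if $j\le T$ and all earlier steps are safe. Let $\pi_v$ be the probability that a string has a regular step at node $v$, and put $q=\phi(v)$. Let $M$ and $z_v$ count the records at $v$ taken at regular and irregular steps, respectively. Let $M_\sigma$ and $z_\sigma$ count those with symbol $\sigma$, and put $a_\sigma=M\gamma(q,\sigma)$.

The count $M$ is binomial with mean $m\pi_v$. Given $M$, the regular records are i.i.d. with density $p_q$. By the Chernoff, Bernstein and DKW inequalities, the following hold for all $v,\sigma$ with probability at least $1-\delta/4$:

- $m\pi_v=O(M+\ell)$;
- $|M_\sigma-a_\sigma|=O(\sqrt{a_\sigma\ell}+\ell)$, and hence $a_\sigma=O(M_\sigma+\ell)$;
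- the empirical distribution function of the regular durations of $(v,\sigma)$ has uniform error $O(\sqrt{\ell/M_\sigma})$;
- the second part of the sample has $O(m\eta)$ unsafe strings, and hence $\sum_vz_v=O(Tm\eta)$.

Suppose $M>0$ and put $c_\sigma=M_\sigma+1$. Since $\hat\gamma(v,\sigma)\ge c_\sigma/(M+z_v+k)$ and $\sum_\sigma(c_\sigma-a_\sigma)=k$,

$$M\,\mathsf{KL}\big(\gamma(q,\cdot)\|\hat\gamma(v,\cdot)\big)\le\sum_\sigma\Big[a_\sigma\ln\frac{a_\sigma}{c_\sigma}-a_\sigma+c_\sigma\Big]+z_v .$$

If $a_\sigma$ exceeds a large multiple of $\ell$, the bracket is at most $(a_\sigma-c_\sigma)^2/c_\sigma=O(\ell)$. Otherwise it is $O(\ell\ln m)$. (Sharp bounds for the uncontaminated add-one estimator are in [17].)

For the durations, suppose first that $M_\sigma+z_\sigma\ge C_0\ell$ and $z_\sigma\le M_\sigma/8$. If $\lambda$ is the true rate, the median satisfies

$$|e^{-\lambda\hat t}-1/2|\le\alpha:=O(\sqrt{\ell/M_\sigma})+z_\sigma/M_\sigma\le1/4 .$$

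Thus $\lambda\hat t=\ln2+O(\alpha)$ and $\lambda\hat t\in[\ln(4/3),\ln4]$. It follows that $\mathsf{KL}(\lambda\|\ln2/\hat t)=O(\alpha^2)$. The mixing in (4) adds at most $2/m$, so $a_\sigma\mathsf{KL}(f_{q,\sigma}\|\hat f_{v,\sigma})=O(\ell+z_\sigma)$.

In the remaining case $a_\sigma=O(\ell+z_\sigma)$, and the divergence is at most $\Gamma$. Adding the terms for symbols and durations gives

$$M\,\mathsf{KL}(p_q\|\hat p_v)=O\big((k\ell+z_v)\Gamma\big).\tag{12}$$

In (b) we cannot use (11), so the bounds by $\Gamma$ need a separate check. Here $G=0$ and $K=1$. Once a root is closed, Lemma 1 shows that all live blocks below it are settled and have the same correct label. Hence $\hat A$ is an AsPDFA with at most $n+1$ states, and all records are regular. The remaining case above therefore has $\hat f_{v,\sigma}=h$. Moreover, each pair of states occurring in (3) either has the form $(\phi(v),v)$ or involves the ground state. In both cases its divergence is $O(\Gamma)$.

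*Summing over steps.* A string has an irregular step with probability at most $\eta+1/m$. Whether step $j$ is the first irregular one is determined by the earlier steps. From then on at most $L$ steps are expected, each contributing $O(\Gamma)$ to (3). Similarly, the expected number of regular steps at $v$ is at most $L\pi_v$. Thus

$$\mathsf{KL}(A\|\hat A)\le O(L\Gamma)(\eta+1/m)+L\sum_v\pi_v\,\mathsf{KL}(p_{\phi(v)}\|\hat p_v).\tag{13}$$

By (12) and $m\pi_v=O(M+\ell)$, the term of $v$ in the sum is $O((k\ell+z_v)\Gamma/m)$. Also $\eta\ge nk\ell/m$ by (9). The divergence is therefore $O(L\Gamma\eta)$ when $g=0$, where all $z_v$ vanish, and $O(LT\Gamma\eta)$ when $g\ge1$. With (10), this proves (b). In (a) it shows that a sample of size (2) yields a candidate with divergence below $\epsilon/6$.

*Selecting a candidate.* We use a standard exponential-moment argument. Fix a candidate, let $Z=\ln(dA/d\hat A)(x)$ for $x$ drawn from $A$, and put $\zeta=\mathbb EZ=\mathsf{KL}(A\|\hat A)$. By (11), $Z\le\Gamma|x|$. Let $\psi(y)=e^{-y}-1+y\ge0$. Since $\mathbb Ee^{-Z}\le1$, we have $\mathbb E\psi(Z)\le\zeta$.

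Put $\theta=1/(4+2\Gamma T)$, with $T$ taken from the valid guess. The function $\psi(y)/y^2$ is decreasing, is at most 1 for $y\ge-1$, and is at least $1/(2+y)$ for $y\ge0$. Hence, for all $y\le\Gamma T$,

$$\psi(\pm\theta y)\le\theta^2(2+\Gamma T)\psi(y)=\theta\psi(y)/2 .$$

If $Z>\Gamma T$, then $|x|>T$ and $\psi(\pm\theta Z)\le e^{|x|/(2T)}$. This case contributes at most $\sum_{i\ge1}e^{(i+1)/2}m^{-i}=O(1/m)$ to the expectation. Consequently

$$\mathbb Ee^{\pm\theta Z}\le\exp\big(\pm\theta\zeta+\theta\zeta/2+O(1/m)\big).$$

Let $\bar Z$ be the mean of $Z$ on the third part of the sample. By Markov's inequality, with probability at least $1-\delta/4$, all $O(\ln^3m)$ candidates satisfy $|\bar Z-\zeta|\le\zeta/2+O(\Gamma T\ell/m)$. The selected candidate minimizes $\bar Z$. Its divergence is thus at most $\epsilon/2+O(\Gamma T\ell/m)<\epsilon$. The four failure probabilities add up to $\delta$. ∎

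### A.4 Proof of Theorem 3

Assume (i) and (ii). Let $\kappa$ be the supremum in (ii), and define $\Gamma$ as before. Let $M_0$ examples suffice to learn $\mathcal F$ with error $\epsilon/(4nL)$ and failure probability $\delta/(4nk)$.

Use $m$ strings for estimation, and give `Router` enough strings to make $\eta\le\delta/(4m)$. All records are then regular, except with probability $\delta/4$. When $(v,\sigma)$ has at least $M_0$ records, run the learner for $\mathcal F$ on the first $M_0$ durations and mix its output with $h$ as in (4). Otherwise use $h$.

Every term in (3) is at most $\Gamma$. In the derivation of (12), a symbol with enough records has duration error at most $\epsilon/(4nL)+2/m$. Any other symbol has $a_\sigma=O(M_0+\ell)$. So (13) gives

$$\mathsf{KL}(A\|\hat A)\le\epsilon/4+O\big(nk(M_0+\ell)L\Gamma/m\big),$$

which is below $\epsilon$ for polynomially large $m$.

Conversely, (i) follows by learning the automaton that immediately emits $\xi$ with duration density $f$. For (ii), let $m$ examples suffice for $n=|\Sigma|=1$, $g=0$, $L=2$, $\epsilon=1/2$ and $\delta=1/4$. Let the single state emit $a$ with probability $1/(8m)$ and density $f$. Otherwise it emits $\xi$, with a fixed density from $\mathcal F$.

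Let $\hat f$ be the hypothesis's law of the first duration, given that the first symbol is $a$. Success implies $\mathsf{KL}(f\|\hat f)\le4m$. With probability at least $7/8$ the sample contains no $a$. Conditionally on this, the law of $\hat f$ does not depend on $f$, and success has probability at least $1/2$. Let $h$ be the conditional mean of $\hat f$. It dominates half the conditional mean over successful outcomes, so convexity gives $\mathsf{KL}(f\|h)\le4m+\ln2$ for every $f\in\mathcal F$. Discarding any singular part of $h$ and normalizing does not increase the divergence. ∎

### A.5 Proof of Theorem 4

*The targets for (a) and (b).* Let $0,1,\#\in\Sigma$. Choose $j$ with $n/32<2^j\le n/16$, and put $L'=\lfloor L/4\rfloor$. For each binary word $w$ with $|w|\le j$, take a tree state $q_w$ and a deterministic state that spells $w\xi$. Add two deterministic chains that spell $0^{L'}\#0\xi$ and $0^{L'}\#1\xi$, reusing existing states for the last two symbols. The root of the tree is initial.

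Each $q_w$ emits $\#$ with probability $1/2$ and moves to the state spelling $w\xi$. If $|w|<j$, it moves to $q_{w0}$ or $q_{w1}$ on the corresponding symbol, with probability $1/4$ each. A leaf emits each symbol of $\Sigma\setminus\{\#\}$ with probability $4^j\beta$ and enters a chain. It emits $\xi$ with the remaining probability. Each of these $R=2^j(|\Sigma|-1)$ *leaf transitions* is used with probability $\beta$. Rates not specified below equal $\lambda_{\max}$.

There are at most $n$ states, and all strings have length at most $L$. The deterministic states spell distinct words, and a tree state gives no word probability above $1/2$. The word $\#w\xi$ separates $q_w$ from the other tree states. So the automaton is $\frac12$-distinguishable.

We give each leaf transition an independent random parameter. It will have the property that, against any fixed hypothesis, the transition contributes at least $\beta c$ to the divergence with probability at least $1/2$, for some $c\ge1$. Set $\beta=4\epsilon/(Rc)$. This is legitimate, because the leaf transitions at one leaf have total probability $2^jR\beta\le1/4$.

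Suppose $m\le1/(8\beta)$. By Markov's inequality, at least $R/2$ leaf transitions are absent from the sample with probability at least $3/4$. Given the sample, their parameters keep their independent priors. With conditional probability at least $1/2$, at least half of them contribute $\beta c$ each. The divergence is then at least $R\beta c/4=\epsilon$. Since $3/8>\delta$, a learner needs more than $Rc/(32\epsilon)=\Omega(n|\Sigma|c/\epsilon)$ examples.

*(a)* Let the $L'$ initial zeros have rate $\lambda_{\max}$ in one chain and $\lambda_{\min}$ in the other. Each leaf transition chooses its chain by a fair coin. The rate $\hat\lambda$ that an AsPDFA assigns to one of these zeros depends only on the symbols so far, which are the same for both choices. Minimizing over $\hat\lambda$ gives

$$\mathsf{KL}(\lambda_{\max}\|\hat\lambda)+\mathsf{KL}(\lambda_{\min}\|\hat\lambda)\ge\ln\frac{(\lambda_{\max}+\lambda_{\min})^2}{4\lambda_{\max}\lambda_{\min}}\ge\ln\frac\rho4 .$$

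By (3) we may take $c=(L'/2)\ln(\rho/4)$.

*(b)* Send all leaf transitions to one chain. Give each a uniformly random rate among $\lambda_i=16^i\lambda_{\min}$, for $0\le i<u=1+\lfloor\log_{16}\rho\rfloor$. Map a string to the leaf transition it uses, if any, and the duration of that step. By data processing, the divergence is at least $\beta$ times the sum, over leaf transitions, of the divergences between the conditional duration laws.

The intervals $[1/(8\lambda_i),2/\lambda_i)$ are disjoint, and the $i$-th has probability above $1/2$ under $\operatorname{Exp}(\lambda_i)$. Any fixed law gives at least half of them probability at most $2/u$. For those $i$, its divergence from the true law is at least $\frac12\ln(u/2)-\ln2$. We may take $c=\frac12\ln(u/8)=\Omega(\ln\ln\rho)$.

*(c)* The initial state emits $a$ at rate $\lambda_{\max}$. Cut $(0,\infty)$ into $u=\lfloor\rho/(8\epsilon)\rfloor\ge128$ intervals of equal mass under this law, and choose one of them, $I$, uniformly. If the duration is in $I$, the next state emits $\xi$ at rate $\lambda_{\min}$. Otherwise the next state emits $\xi$ at rate $\lambda_{\max}$. The tests $E_{a,0}$ and $E_{\xi,2/\lambda_{\max}}$ show that the automaton is $\frac12$-separated.

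If $m\le u/8$, the first durations in the sample miss $I$ with probability at least $7/8$. In that case $I$ is uniform among at least $7u/8$ intervals. Let $B$ be the set of first durations after which the hypothesis gives $\xi$ a rate below $\lambda_{\max}/2$.

If $B$ has mass at least $1/8$, the divergence is at least $(\ln2-\frac12)(\frac18-\frac1u)\ge\epsilon$. Otherwise $B$ covers more than half the mass of at most $u/4$ intervals. If $I$ is not one of these, the divergence is at least

$$\frac1{2u}\Big(\frac\rho2-1-\ln\frac\rho2\Big)\ge\frac\rho{8u}\ge\epsilon .$$

The learner therefore fails with probability at least $\frac78\cdot\frac57>\delta$. ∎
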